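# The maxmin of repeated games of incomplete information with large sets of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinitely repeated zero-sum game with finitely many states and actions, the informed player can secure $\operatorname{Cav}u$ and no more. We determine what he can secure when the states form a Polish space, the payoffs are bounded and Borel, and he has countably many actions. The maxmin exists and is given by a formula involving only one-stage games. It equals $\operatorname{Cav}u$ if the uninformed player also has countably many actions and the non-revealing games have values. With a compact set of uninformed actions it can be larger.

Knowing the horizon can be decisive. For every atomless prior there is a win–lose game with countable action sets whose $N$-stage values are all at least $0.99$, while the maxmin is at most $0.01$. So the uniform value need not exist. For a countable set of states we characterize the priors for which a single strategy attains the maximal order of the error term at all large horizons.

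## 1. Introduction

In a repeated zero-sum game with incomplete information on one side, a state $k\in K$ is drawn once from a prior $\rho$ and is shown only to Player 1. The players then repeat a game that depends on $k$, observing each other's actions. For finite sets of states and actions, R. Aumann and M. Maschler [1] proved two statements (see also [8]). First, the values of the $N$-stage games converge to $\operatorname{Cav}u(\rho)$, the concavified value of the game in which nobody knows $k$. Second, both players can secure this amount without knowing $N$, that is, the game has a uniform value.

F. Gensbittel [6] extended the convergence theorem to infinite action sets, keeping $K$ finite. A. Neyman [11] bounded the error term by means of the entropy of $\rho$. F. Sandomirskiy [13] studied infinite $K$ through the maximal variation $\Psi_N(\rho)$ of the beliefs of Player 2, which controls the error term. He showed that heavy tails make $\Psi_N(\rho)$ grow faster than $\sqrt N$. If $\rho$ has a nonzero continuous component $\rho^c$, the growth is linear, and the classical proof of convergence breaks down.

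The error term measures the advantage of a player who knows the horizon. In this paper we ask how much of this advantage remains when he has to use one strategy for all horizons.

Let $K$ be Polish, let the payoffs be bounded and Borel, and let Player 1 have countably many actions. Our main result is that the maxmin exists and equals
$$\underline v(\rho)=\sup_{\Lambda}\ \inf_{B_1,\dots,B_M}\ \sum_{m=1}^M w(\Lambda|_{B_m}).$$
Here $\Lambda$ ranges over distributions of beliefs with mean $\rho$, and the sets $B_m$ form a finite partition of the space of beliefs. The quantity $w(\Lambda)$ is the lower value of the one-stage game in which the belief of Player 1 is distributed according to $\Lambda$. In words, Player 1 decides what information he will use, an adversary publishes the answer to one finite-valued question about it, and a single stage is played.

The formula shows that the action set of Player 2 plays a central role. If countably many mixed actions suffice for him in the non-revealing games, then $\underline v=\operatorname{Cav}u$ for every prior. No continuity in $k$ is needed. The converse holds when $u\equiv0$, his action set is compact, and the payoffs are continuous in his action.

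The finite-horizon values behave differently. We construct games with countable action sets in which they stay far above $\underline v$. Along the way we find that one statement of [13] needs a correction (Remark 3.2). Finally, for countable $K$ we show that one strategy can attain the order $\Psi_N(\rho)/N$ at all large horizons exactly when the growth of $\Psi_N(\rho)$ is anomalous uniformly over all scales.

For finite models with an informed controller, the uniform value exists by a theorem of J. Renault [12]. It can fail to exist if Player 1 is uncertain about the beliefs of Player 2 (S. Sorin and S. Zamir [14]). For finite games with tail-measurable payoffs, G. B. Castellon Koltun, E. Lehrer and E. Solan [2] proved that the maxmin is $\operatorname{Cav}u$ and that the value need not exist. Gaps between the limit of the values and the long-run value are also known in dynamic programming with infinitely many states [10]. Our example keeps the information structure and the average payoffs of the original Aumann–Maschler model.

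## 2. Infinitely repeated games: main definitions

Throughout the paper, a *game* is a 4-tuple $\Gamma=(K,I,J,A)$ such that:

- the set of states $K$ and the action set $J$ of Player 2 are Polish spaces;
- the action set $I$ of Player 1 is finite or countable;
- the payoff $A:K\times I\times J\to\mathbb R$ is bounded and Borel.

We write $\Delta(\cdot)$ for the space of Borel probability measures, and $\|\cdot\|$ for the total variation norm of a measure. For $\nu\in\Delta(K)$, $x\in\Delta(I)$ and $y\in\Delta(J)$, the expectation of $A$ under $\nu\otimes x\otimes y$ is denoted by $A^\nu_{x,y}$.

Strategies are sequences of Borel maps $\sigma_n:K\times(I\times J)^{n-1}\to\Delta(I)$ and $\tau_n:(I\times J)^{n-1}\to\Delta(J)$, defined for all $n\ge1$. Player 1 maximizes
$$g_N(\rho,\sigma,\tau)=\frac1N\,\mathbb E\sum_{n=1}^N A^k_{i_n,j_n}.$$
The value of this $N$-stage game, when it exists, is denoted by $\operatorname{val}[\Gamma_N(\rho)]$.

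Following [8], we call a number $\underline v(\rho)$ the *maxmin* if for every $\varepsilon>0$ the following two conditions hold:

- there are $\sigma$ and $N_0$ such that $g_N(\rho,\sigma,\tau)\ge\underline v(\rho)-\varepsilon$ for all $\tau$ and all $N\ge N_0$;
- for every $\sigma$ there are $\tau$ and $N_0$ such that $g_N(\rho,\sigma,\tau)\le\underline v(\rho)+\varepsilon$ for all $N\ge N_0$.

It is the *uniform value* if $\tau$ and $N_0$ in the second condition can be chosen independently of $\sigma$. In that case the $N$-stage values converge to it.

**Remark 2.1.** Put $h_n=(i_1,\dots,i_n)$. The strategies that we construct for Player 1 ignore the actions of Player 2 and may use a private lottery. Such a strategy is summarized by its *plan* $p_h(k)=\mathbb P(h_n=h\mid k)$, $h\in I^n$. Plans are the families of nonnegative Borel functions with $p_\varnothing=1$ and $\sum_ip_{hi}=p_h$. Each plan is implemented by the behavioral strategy $p_{hi}/p_h$. Against such a strategy, $j_{n+1}$ is conditionally independent, given $h_n$, of the state, the lottery and $i_{n+1}$.

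### 2.1. One-stage games

In the *non-revealing game* at $\nu$, the players choose $x$ and $y$, and the payoff is $A^\nu_{x,y}$. We put
$$u(\nu)=\sup_{x\in\Delta(I)}\inf_{j\in J}A^\nu_{x,j},\qquad \varphi_y(\nu)=\sup_{i\in I}A^\nu_{i,y}.$$
Thus $u$ is the lower value of this game, and $\inf_y\varphi_y$ is its upper value. As usual, $\operatorname{Cav}u(\rho)$ is the supremum of $\sum_m\beta_mu(\nu_m)$ over finite convex combinations $\sum_m\beta_m\nu_m=\rho$. Countable combinations give the same supremum, because $u$ is bounded and the tail can be merged into one term.

For a finite positive Borel measure $\Lambda$ on $\Delta(K)$, let
$$w(\Lambda)=\sup_{x(\cdot)}\ \inf_{j\in J}\int A^\nu_{x(\nu),j}\,d\Lambda(\nu),$$
where $x:\Delta(K)\to\Delta(I)$ is Borel. For a probability measure $\Lambda$, this is the lower value of the one-stage game with a partially informed player, used in [3, 6, 13]. Note that $w(\delta_\nu)=u(\nu)$. We define
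$$w_*(\Lambda)=\inf\sum_{m=1}^Mw(\Lambda|_{B_m}),$$
where the infimum is over all finite Borel partitions $B_1,\dots,B_M$ of $\Delta(K)$. The restrictions $\Lambda|_{B_m}$ are not normalized. Finally, $\mathcal S(\rho)$ denotes the set of probability measures on $\Delta(K)$ with barycenter $\rho$.

### 2.2. The maximal variation

For a $\Delta(K)$-valued martingale $\mu$, put $V_N(\mu)=\sum_{n=1}^N\mathbb E\|\mu_n-\mu_{n-1}\|$. The maximal variation $\Psi_N(\rho)$ is the supremum of $V_N(\mu)$ over martingales with $\mu_0=\rho$.

The class $\mathcal G(K)$ of [13] consists of the games with countable $J$ for which the non-revealing game and all $N$-stage games have values at every prior. For these games
$$0\le\operatorname{val}[\Gamma_N(\rho)]-\operatorname{Cav}u(\rho)\le\|A\|_\infty\frac{\Psi_N(\rho)}N,\qquad \lim_{N\to\infty}\frac{\Psi_N(\rho)}N=2\rho^c(K);\tag{2.1}$$
see [13, Theorems 2.1 and 3.4, and Subsection 3.2]. The difference in (2.1) is called the *error term*. For countable $K$ and $\rho_k=\rho(\{k\})$, summing the estimates of [13, Proposition 4.1] over the states gives
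$$\Psi_N(\rho)\le\sum_k\rho_k\min\Big\{2N,\sqrt{6N\ln(1/\rho_k)}\Big\}.\tag{2.2}$$

We use the minimax theorem in the following form [5]. Let $X$ be a convex set, and let $Y$ be a compact convex set in a Hausdorff topological vector space. If $G:X\times Y\to\mathbb R$ is affine in each variable and continuous in the second, then $\sup_X\min_YG=\min_Y\sup_XG$.

## 3. The results

### 3.1. Arbitrary $K$

**Theorem 3.1.** *For every game and every prior $\rho$, the maxmin exists and*
$$\underline v(\rho)=\sup_{\Lambda\in\mathcal S(\rho)}w_*(\Lambda).\tag{3.1}$$
*Moreover, for every $\varepsilon>0$ Player 1 has a strategy whose expected payoff is at least $\underline v(\rho)-\varepsilon$ at every stage, against every strategy of Player 2.*

This theorem is proved in Section 4. If the adversary could publish the belief $\nu$ itself, $w_*(\Lambda)$ would become $\int u\,d\Lambda$, as in the classical formula. The next two theorems show when finite-valued questions are as good as this.

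We call a game *separable* if there is a countable set $Y\subset\Delta(J)$ such that $\inf_{y\in Y}\varphi_y(\nu)=u(\nu)$ for all $\nu\in\Delta(K)$. If $J$ is countable and all non-revealing games have values, then the game is separable: take the finitely supported mixed actions with rational weights.

**Theorem 3.2.** *If the game is separable, in particular if it belongs to $\mathcal G(K)$, then $\underline v(\rho)=\operatorname{Cav}u(\rho)$ for every prior $\rho$.*

We call a game *compact* if $J$ is compact and $A^k_{i,j}$ is continuous in $j$ for all $k$ and $i$.

**Theorem 3.3.** *For a compact game,*
$$\underline v(\rho)=\sup_{\Lambda\in\mathcal S(\rho)}\ \inf_Y\int\inf_{y\in Y}\varphi_y(\nu)\,d\Lambda(\nu),\tag{3.2}$$
$$\sup_{\rho\in\Delta(K)}\underline v(\rho)=\min_Y\ \sup_{\nu\in\Delta(K)}\ \inf_{y\in Y}\varphi_y(\nu),\tag{3.3}$$
*where $Y$ ranges over the nonempty countable subsets of $\Delta(J)$. In particular, a compact game with $u\equiv0$ has $\underline v\equiv0$ if and only if it is separable.*

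Formula (3.2) replaces the pointwise infimum $u=\inf_y\varphi_y$ by the $\Lambda$-essential infimum of the family $(\varphi_y)$.

The two infima differ in the following *forecasting game* $\mathfrak F$, a variation on the game of [13, Section 6]. Fix a countable algebra $\mathcal X$ generating the Borel sets of $K$. For countable $K$ we take the finite and cofinite sets. Player 1 chooses $X\in\mathcal X$ and a sign $e=\pm1$. Player 2 chooses a forecast $j\in[0,1]^{\mathcal X}$. The payoff is $e\,(\mathbf 1_X(k)-j(X))$.

**Proposition 3.1.** *The game $\mathfrak F$ is compact, $u\equiv0$, and $\underline v(\rho)=\frac12\rho^c(K)$ for every $\rho$.*

Theorems 3.2 and 3.3 and this proposition are proved in Section 5. In view of Theorem 3.2, one might expect the error term to vanish throughout $\mathcal G(K)$. This is false.

**Theorem 3.4.** *For every Polish space $K$, every $\rho\in\Delta(K)$ and every $\varepsilon>0$, there is a game in $\mathcal G(K)$ with payoffs in $\{0,1\}$ such that*
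$$\underline v(\rho)=\operatorname{Cav}u(\rho)\le\varepsilon\qquad\text{and}\qquad\operatorname{val}[\Gamma_N(\rho)]\ge\rho^c(K)-\varepsilon\quad\text{for all }N.$$

The game is constructed in Section 6. The size of the gap is optimal: by (2.1) applied to $A-\frac12$, the limiting error term of a win–lose game in $\mathcal G(K)$ is at most $\rho^c(K)$.

**Remark 3.1.** *All games of $\mathcal G(K)$ have a uniform value at $\rho$ if and only if $\rho$ is countably supported.* Necessity follows from Theorem 3.4. For countably supported $\rho$, the values converge to $\operatorname{Cav}u(\rho)$ by (2.1). Player 2 then secures this amount in the standard way, by restarting an almost optimal $N$-stage strategy every $N$ stages.

**Remark 3.2.** Theorem 3.5 of [13] asserts that one game of $\mathcal G(K)$ has limiting error term at least $\frac12\rho^c(K)$ for *every* prior $\rho$. For uncountable $K$ this is impossible with the countable action sets required in $\mathcal G(K)$; see Proposition 5.1. The game sketched in [13, Subsection 6.2] lies outside this class. In it Player 2 names a finite resolution and Player 1 can choose a finer set, so the non-revealing game at the Lebesgue measure has no value.

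The assertion can be repaired in two ways. One can let the game depend on $\rho$ (Theorem 3.4), or give Player 2 a compact action set (Proposition 3.1).

### 3.2. Countable $K$

For countable $K$ the error term tends to zero, and our question becomes quantitative. The martingale of [13, Section 5] does not depend on $N$. For priors with an anomalous growth exponent, it attains this exponent along a subsequence. We determine when one martingale, or one strategy, is optimal up to a constant at all large horizons.

**Theorem 3.5.** *Suppose $K$ is countable and $\rho$ is not a point mass. The following are equivalent.*

1. *There are a game, a strategy $\sigma$, and constants $c>0$ and $N_0$ such that $g_N(\rho,\sigma,\tau)\ge\operatorname{Cav}u(\rho)+c\,\Psi_N(\rho)/N$ for all $\tau$ and all $N\ge N_0$.*
2. *There are a martingale $\mu$ with $\mu_0=\rho$ and a constant $c>0$ such that $V_N(\mu)\ge c\,\Psi_N(\rho)$ for all large $N$.*
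3. *There are $\varepsilon>0$ and $C$ such that $\Psi_n(\rho)\le C\,(n/N)^{1/2+\varepsilon}\,\Psi_N(\rho)$ for all $n\le N$.*

Thus no such strategy exists in the classical regime $\Psi_N\asymp\sqrt N$, whereas one exists whenever $\Psi_N\asymp N^{1/2+\varepsilon}$ with $\varepsilon>0$. The proof is given in Section 7.

## 4. The maxmin: the general formula

### 4.1. Public information in one-stage games

A decomposition $\Lambda=\sum_h\Lambda_h$ describes a public signal $h$ about the belief of Player 1. The next lemma says that such a signal can only hurt him. It also says that a countably-valued signal cannot push him below $w_*$.

**Lemma 4.1.** *The functional $w$ is positively homogeneous, and $|w(\Lambda)-w(\Lambda')|\le\|A\|_\infty\|\Lambda-\Lambda'\|$. If $\Lambda=\sum_h\Lambda_h$ is a finite or countable sum of positive measures, then*
$$w_*(\Lambda)\le\sum_hw(\Lambda_h)\le w(\Lambda).\tag{4.1}$$

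*Proof.* The first two claims follow from the definition. Choose Borel densities $f_h=d\Lambda_h/d\Lambda$ with $\sum_hf_h=1$. Given maps $x_h$, the map $x=\sum_hf_hx_h$ satisfies
$$\int A^\nu_{x(\nu),j}\,d\Lambda=\sum_h\int A^\nu_{x_h(\nu),j}\,d\Lambda_h\quad\text{for all }j.$$
Taking almost optimal $x_h$ gives the right inequality in (4.1).

For the left inequality we may assume that the sum is finite. Indeed, merging a tail of total mass $\eta$ into one term changes $\sum_hw(\Lambda_h)$ by at most $2\|A\|_\infty\eta$.

Take a finite Borel partition $(B_m)$ such that each $f_h$ oscillates by at most $\eta$ on each cell. Let $c_{hm}$ be the value of $f_h$ at a fixed point of $B_m$, so that $\sum_hc_{hm}=1$. By what has been proved,
$$w(\Lambda_h)+\eta\|A\|_\infty\|\Lambda\|\ \ge\ w\Big(\sum_mc_{hm}\Lambda|_{B_m}\Big)\ \ge\ \sum_mc_{hm}\,w(\Lambda|_{B_m}).$$
It remains to sum over $h$ and let $\eta\to0$. ∎

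### 4.2. The strategy of Player 1

**Proposition 4.1.** *For $\Lambda\in\mathcal S(\rho)$ and $\varepsilon>0$, Player 1 can secure an expected payoff of at least $w_*(\Lambda)-\varepsilon$ at every stage.*

*Proof.* Having observed $k$, Player 1 privately draws $\nu\in\Delta(K)$ so that $(\nu,k)$ has the law $\Lambda(d\nu)\nu(dk)$. This is possible because the marginal of $k$ under this law is $\rho$. From then on he uses only $\nu$.

Define measures $\Lambda_h$ and maps $x_h$, for $h\in I^n$, by induction. Put $\Lambda_\varnothing=\Lambda$. Let $x_h$ be optimal in $w(\Lambda_h)$ up to $\varepsilon\|\Lambda_h\|$, and put
$$d\Lambda_{hi}(\nu)=x_h(\nu)(i)\,d\Lambda_h(\nu).$$
After his own history $h$, Player 1 plays $x_h(\nu)$. Then $\Lambda_h(B)=\mathbb P(\nu\in B,\ h_n=h)$, and so $\sum_{h\in I^n}\Lambda_h=\Lambda$.

Fix $\tau$, and let $y_h$ be the conditional law of $j_{n+1}$ given $h_n=h$. By Remark 2.1 and (4.1), the expected payoff at stage $n+1$ is
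$$\sum_{h\in I^n}\int A^\nu_{x_h(\nu),y_h}\,d\Lambda_h\ \ge\ \sum_{h\in I^n}w(\Lambda_h)-\varepsilon\ \ge\ w_*(\Lambda)-\varepsilon.\qquad∎$$

### 4.3. The reply of Player 2

Fix a strategy $\sigma$. As in the classical proof, Player 2 replies myopically: if $h_n=h$, he plays an action $j(h)$, defined by induction on $n$. Once $j(\cdot)$ is defined on histories of length less than $n$, the law of $(k,h_{n+1})$ is determined. For $h\in I^n$ of positive probability, let $j(h)$ minimize
$$j\mapsto\mathbb E\big(A^k_{i_{n+1},j}\mid h_n=h\big)$$
up to $2^{-n-1}$. For other $h$, choose $j(h)$ arbitrarily. We call the resulting strategy $\tau$ the *myopic reply* to $\sigma$.

The beliefs of Player 2 need not converge in total variation, so we cannot estimate the payoff by their increments. Instead we condition on the entire infinite play.

**Proposition 4.2.** *If $\tau$ is the myopic reply to $\sigma$, then $\limsup_Ng_N(\rho,\sigma,\tau)\le w_*(\Lambda)$ for some $\Lambda\in\mathcal S(\rho)$.*

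*Proof.* Let $\mu_\infty$ be the conditional law of $k$ given $(i_1,i_2,\dots)$, and let $\Lambda$ be the law of $\mu_\infty$. Then $\Lambda\in\mathcal S(\rho)$. For $h\in I^n$ put
$$\Lambda_h(B)=\mathbb P(\mu_\infty\in B,\ h_n=h),\qquad x_h(\nu)(i)=\frac{d\Lambda_{hi}}{d\Lambda_h}(\nu).$$
Since $\sum_i\Lambda_{hi}=\Lambda_h$, we can choose the densities so that $x_h(\nu)\in\Delta(I)$. Conditioning on the entire play, we get for every $j$
$$\mathbb E\big(A^k_{i_{n+1},j}\mathbf 1_{\{h_n=h\}}\big)=\sum_i\int A^\nu_{i,j}\,d\Lambda_{hi}=\int A^\nu_{x_h(\nu),j}\,d\Lambda_h.$$
The infimum of this expression over $j$ is at most $w(\Lambda_h)$. Hence the expected payoff at stage $n+1$ is at most
$$\sum_{h\in I^n}w(\Lambda_h)+2^{-n-1}.\tag{4.2}$$

Fix a finite Borel partition $(B_m)$, and let $m_\infty$ be the index of the cell containing $\mu_\infty$. Let $m_n=m_n(h_n)$ be its most probable value given $h_n$. Since $m_\infty$ is a function of $(i_1,i_2,\dots)$, the martingale convergence theorem gives $\eta_n=\mathbb P(m_n\ne m_\infty)\to0$.

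Let $\Lambda^{n,m}$ be the sum of $\Lambda_h$ over those $h\in I^n$ with $m_n(h)=m$. The measures $\Lambda^{n,m}$ and $\Lambda|_{B_m}$ are the laws of $\mu_\infty$ on the events $\{m_n=m\}$ and $\{m_\infty=m\}$, respectively. Therefore $\sum_m\|\Lambda^{n,m}-\Lambda|_{B_m}\|\le2\eta_n$. By Lemma 4.1,
$$\sum_{h\in I^n}w(\Lambda_h)\le\sum_mw(\Lambda^{n,m})\le\sum_mw(\Lambda|_{B_m})+2\|A\|_\infty\eta_n.$$
The partition was arbitrary, so the upper limit of (4.2) is at most $w_*(\Lambda)$. The same bound follows for the averages $g_N$. ∎

*Proof of Theorem 3.1.* Proposition 4.1 gives the first condition in the definition of the maxmin, and also the last assertion of the theorem. Proposition 4.2 gives the second condition. ∎

## 5. The maxmin: the actions of the uninformed player

We repeatedly use the inequality
$$w(\Lambda)\le\int\varphi_y\,d\Lambda,\qquad y\in\Delta(J),\tag{5.1}$$
which holds because an infimum over $j$ does not exceed the average with respect to $y$.

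### 5.1. Separable games

Let $Y$ be as in the definition of separability, and fix $\varepsilon>0$. Enumerate the triples $(x_m,y_m,c_m)$ in which $x_m\in\Delta(I)$ is finitely supported with rational weights, $y_m\in Y$, and $c_m\in\mathbb Q$. Put
$$C_m=\big\{\nu:\ A^\nu_{x_m,j}\ge c_m-\varepsilon\ \text{ for all }j,\quad\varphi_{y_m}(\nu)\le c_m+\varepsilon\big\}.$$
By separability, these sets cover $\Delta(K)$. They are Borel if $J$ is countable. In general they are coanalytic, and hence universally measurable [7, Theorem 21.10].

*Proof of Theorem 3.2.* For finitely supported $\Lambda$, the right inequality in (4.1), applied on each cell of a partition, gives $w_*(\Lambda)\ge\int u\,d\Lambda$. Thus $\underline v\ge\operatorname{Cav}u$.

Conversely, let $\Lambda\in\mathcal S(\rho)$. Choose disjoint Borel sets $B_m\subset C_m$ whose union has full measure. Put $\beta_m=\Lambda(B_m)$, and discard the indices with $\beta_m=0$. The barycenter $\nu_m$ of $\beta_m^{-1}\Lambda|_{B_m}$ satisfies $A^{\nu_m}_{x_m,j}\ge c_m-\varepsilon$ for all $j$, so $u(\nu_m)\ge c_m-\varepsilon$. By (4.1) and (5.1),
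$$w_*(\Lambda)\le\sum_m\beta_m(c_m+\varepsilon)\le\sum_m\beta_mu(\nu_m)+2\varepsilon\le\operatorname{Cav}u(\rho)+2\varepsilon.$$
Theorem 3.1 completes the proof. ∎

The same covering justifies Remark 3.2.

**Proposition 5.1.** *Suppose $K$ is uncountable, $\Gamma\in\mathcal G(K)$ and $\varepsilon>0$. There is an atomless prior for which the error term is at most $2\varepsilon$ for all $N$.*

*Proof.* The Borel sets $K_m=\{k:\delta_k\in C_m\}$ cover $K$, so one of them is uncountable. It contains a copy of the Cantor set [7, Theorem 13.6], and therefore carries an atomless probability $\rho$. We have $u(\rho)\ge c_m-\varepsilon$. By playing $y_m$ at every stage, Player 2 pays at most $c_m+\varepsilon$. ∎

### 5.2. Compact games

The proof of (3.3) uses a perfect kernel and a Cantor scheme. It is in the spirit of C. Stegall's construction for dual Banach spaces without the Radon–Nikodym property [15].

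*Proof of Theorem 3.3.* Let $Y=\{y_1,y_2,\dots\}$. Partition $\Delta(K)$ according to which of $\varphi_{y_1},\dots,\varphi_{y_M}$ is smallest. Applying (5.1) on each cell and letting $M\to\infty$, we get
$$w_*(\Lambda)\le\int\inf_{y\in Y}\varphi_y\,d\Lambda.$$
For each $x(\cdot)$, the function $y\mapsto\int_BA^\nu_{x(\nu),y}\,d\Lambda$ is continuous on the compact set $\Delta(J)$, by dominated convergence. The minimax theorem therefore gives $w(\Lambda|_B)=\min_y\int_B\varphi_y\,d\Lambda$. For a finite partition, let $Y$ consist of one minimizer for each cell. Then $\sum_mw(\Lambda|_{B_m})\ge\int\min_{y\in Y}\varphi_y\,d\Lambda$. Together with Theorem 3.1, this proves (3.2).

The inequality "$\le$" in (3.3) follows from (3.2). The minimum in (3.3) is attained at the union of a minimizing sequence of sets $Y$. Let $c$ be smaller than this minimum. We construct a prior with $\underline v(\rho)\ge c$.

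*The kernel.* The maps $\nu\mapsto A^\nu_{i,\cdot}$, $i\in I$, are Borel maps into the separable Banach space $C(J)$. We refine the topology of $\Delta(K)$ to a Polish topology with the same Borel sets in which all these maps are continuous [7, Theorem 13.11]. Fix a complete metric for it.

Call a set *small* if it is covered by countably many sets $\{\varphi_y\le c\}$. By the choice of $c$, the space $\Delta(K)$ is not small. The union of all small open sets is small, by the Lindelöf property. Its complement $P$ is thus nonempty and closed, and no nonempty relatively open subset of $P$ is small.

*One step.* Let $U\subset P$ be nonempty and relatively open. For each $y$ there are $\nu\in U$ and $i\in I$ with $A^\nu_{i,y}>c$. Since $\Delta(J)$ is compact, finitely many pairs $(\nu_a,i_a)$ suffice for all $y$. By the minimax theorem, there are probabilities $\beta_a$ with $\min_j\sum_a\beta_aA^{\nu_a}_{i_a,j}>c$. By continuity, there are relatively open sets $U_a\ni\nu_a$, of arbitrarily small diameter and with closures in $U$, such that
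$$\sum_a\beta_aA^{\nu'_a}_{i_a,j}\ge c\qquad\text{for all }j\in J\text{ and all }\nu'_a\in U_a.\tag{5.2}$$

*Iteration.* Start from $U=P$ and repeat this step inside each $U_a$, using diameters at most $1/n$ at depth $n$. The weights $\beta_a$ define a random branch $(a_1,a_2,\dots)$ of the resulting tree. The sets along the branch have exactly one common point $\nu$. Draw $k$ according to $\nu$, and let $\rho$ be the law of $k$.

In the game with prior $\rho$, Player 1 draws the branch from its conditional law given $k$. At stage $n$ he plays the action attached to its $n$-th vertex. Given $a_1,\dots,a_{n-1}$, the action $j_n$ is independent of $k$ and of the rest of the branch. Averaging (5.2) shows that every stage yields at least $c$ in expectation. This proves (3.3).

Finally, if $u\equiv0$, then $\underline v\ge0$ and $\varphi_y\ge0$ for all $y$. The last assertion of the theorem therefore follows from (3.3). ∎

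*Proof of Proposition 3.1.* Compactness is clear. In the non-revealing game at $\nu$, the forecast $j(X)=\nu(X)$ makes the payoff zero, and so does a uniformly random sign. Hence $u\equiv0$. If $\bar y$ is the mean forecast under $y$, then
$$\varphi_y(\nu)=\sup_{X\in\mathcal X}|\nu(X)-\bar y(X)|.$$
Since $\mathcal X$ separates points, for each $y$ the inequality $\varphi_y(\delta_k)<\frac12$ holds for at most one $k$. Taking for $\Lambda$ the law of $\delta_k$ in (3.2), we get $\underline v(\rho)\ge\frac12\rho^c(K)$.

Let $K_0$ be the set of atoms of $\rho$. The forecast $j_\nu(X)=\nu(X\cap K_0)+\frac12\nu(K\setminus K_0)$ satisfies $\varphi_{j_\nu}(\nu)\le\frac12\nu(K\setminus K_0)$. As $K_0$ is countable, the set of all forecasts $j_\nu$ has a countable subset that is dense in the uniform norm. Using this subset as $Y$ in (3.2) gives the reverse inequality. ∎

## 6. A game without a uniform value

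In this section we prove Theorem 3.4. The secret of Player 1 is divided into independent finite blocks of increasing length. He wins a stage by disclosing a new coordinate. However, Player 2 can use any disclosed coordinate to cancel all wins in the other blocks. One block suffices for any given horizon, but no block lasts forever.

### 6.1. The construction

If $\rho^c(K)=0$, the zero game will do. Otherwise let $K_c$ be the complement of the set of atoms of $\rho$. Fix an integer $R\ge1/\varepsilon$ and put $q=2R^2$. The measure $\rho(\cdot\mid K_c)$ is atomless. Hence there are Borel maps
$$\xi_{b,s}:K_c\to\{1,\dots,q\},\qquad1\le s\le b<\infty,$$
that are independent and uniformly distributed under it [7, Theorem 17.41].

An action of Player 1 is a *claim* $i=(b,s,a)$, where $1\le s\le b$ and $1\le a\le q$. The claim is *true* if $k$ belongs to
$$T_i=\{k\in K_c:\xi_{b,s}(k)=a\}.$$
The finitely many claims with a given $b$ form a *block*.

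An action of Player 2 is a pair $j=(W,F)$ of sets of claims:

- $W$ consists of at most $R$ claims, called *witnesses*;
- $F$, the set of *forbidden* claims, lies in the blocks that contain witnesses, and has at most $R$ claims for each pair $(b,s)$.

Both action sets are countable. The payoff is $1$ if the claim of Player 1 is true, it is not forbidden, and no witness from a different block is true. Otherwise the payoff is $0$.

**Lemma 6.1.** *For every $\nu\in\Delta(K)$ there is an action $j$ with $\varphi_j(\nu)\le1/R$.*

*Proof.* Start from $W=\varnothing$. Add a claim $i$ to $W$ as long as there is one with
$$\nu\Big(T_i\setminus\bigcup_{i'\in W}T_{i'}\Big)>\frac1R.$$
This process stops after fewer than $R$ steps. In the blocks that contain witnesses, forbid all claims with $\nu(T_i)>1/R$. For fixed $(b,s)$ the sets $T_i$ are disjoint, so fewer than $R$ of these claims are forbidden.

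A claim from a block containing a witness now wins with probability at most $1/R$. Any other claim wins only on $T_i\setminus\bigcup_{i'\in W}T_{i'}$. This set has measure at most $1/R$, because the process has stopped. ∎

**Lemma 6.2.** *For every $N$, Player 1 can secure $(1-1/R)\,\rho^c(K)$ in $\Gamma_N(\rho)$.*

*Proof.* If $k\in K_c$, he makes the true claim $(N,n,\xi_{N,n}(k))$ at stage $n$. Otherwise he plays arbitrarily. Condition on $k\in K_c$. The action $j_n$ is then independent of $\xi_{N,n}$ and of all $\xi_{b,s}$ with $b\ne N$. So the claim is forbidden with probability at most $R/q$, and a witness from another block is true with probability at most $R/q$. It remains to note that $2R/q=1/R$. ∎

### 6.2. Existence of the values

Games with infinite action sets need not have values, so membership in $\mathcal G(K)$ requires a proof. We use two facts about Banach spaces [4, Section V.6]. A set is relatively weakly compact if each of its sequences has a weakly convergent subsequence. The closed convex hull of such a set is weakly compact.

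**Lemma 6.3.** *The game belongs to $\mathcal G(K)$.*

*Proof.* Fix a prior $\nu$. Let $E$ be the Banach space of families $f=(f_i)_{i\in I}$ of measurable functions on $K$, taken modulo $\nu$-null sets, with finite norm $\|f\|_E=\int\sup_i|f_i|\,d\nu$. Each action $j$ defines a *column* $(A^{\,\cdot}_{i,j})_{i\in I}\in E$.

*Step 1: the set of columns is relatively weakly compact.* Let $D\subset E$ consist of the families with $|f_i|\le1$ that vanish outside a single block. Any sequence in $D$ has a subsequence supported either on one common block or on pairwise distinct blocks.

In the first case the subsequence lies in the image of a bounded subset of the Hilbert space $L^2(\nu)^d$ under a bounded operator, where $d$ is the size of the block. So it has a weakly convergent subsequence. In the second case all its finite signed sums have norm at most $1$. Every continuous linear functional is then absolutely summable along it, so it converges weakly to zero. Thus $D$ is relatively weakly compact.

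For $j=(W,F)$, let $z_j$ be the indicator of the event that no witness is true. Outside the blocks containing witnesses, the column of $j$ coincides with $(\mathbf 1_{T_i}z_j)_i$. Hence it is the sum of this family and of $R$ elements of $D$. The map $z\mapsto(\mathbf 1_{T_i}z)_i$ is a bounded operator from $L^2(\nu)$ to $E$, and the $z_j$ are bounded in $L^2(\nu)$. So the columns lie in a sum of $R+1$ relatively weakly compact sets. Their closed convex hull $C$ is therefore weakly compact.

*Step 2: the minimax theorem.* Fix $N$, and let $H$ be the set of histories $h\in I^n$ with $0\le n<N$. For a plan $p$ and $f=(f^h)_{h\in H}\in C^H$, put
$$G(p,f)=\frac1N\sum_{h\in H}\sum_{i\in I}\int p_{hi}\,f^h_i\,d\nu.$$
The $h$-th term of the outer sum is a linear functional of $f^h$ of norm at most $1$. On $C$ it is bounded by $\int p_h\,d\nu$, and these bounds sum to $N$. Consequently $G(p,\cdot)$ is continuous on $C^H$, which is compact in the product of the weak topologies. The plans form a convex set, so
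$$\sup_p\min_fG=\min_f\sup_pG=:v.$$

If Player 1 uses a plan $p$, then any $\tau$ yields the payoff $G(p,f)$, where $f^h\in C$ is the average column played after $h$ (Remark 2.1). So the lower value of $\Gamma_N(\nu)$ is at least $v$.

Conversely, take a minimizing $f$ and $\eta>0$. Choose finitely supported mixed actions $y_h$ whose average columns $\tilde f^h$ satisfy $\sum_h\|\tilde f^h-f^h\|_E\le\eta$. Let $\tau$ play $y_h$ after $h$, regardless of the earlier actions of Player 2. Together with $\tau$, any $\sigma$ induces a plan $p_h(k)=\mathbb P(h_n=h\mid k)$. The payoff is then $G(p,\tilde f)\le v+\eta$. Thus $\Gamma_N(\nu)$ has a value.

For the non-revealing game, apply the same argument with $N=1$ and with plans that do not depend on $k$. ∎

*Proof of Theorem 3.4.* By Lemma 6.3 and Theorem 3.2, $\underline v(\rho)=\operatorname{Cav}u(\rho)$. By Lemma 6.1, this number is at most $1/R\le\varepsilon$. Lemma 6.2 gives the bound on the $N$-stage values. ∎

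## 7. Countable $K$: one strategy for all horizons

Here we prove Theorem 3.5. We write $\Psi_N=\Psi_N(\rho)$ and $\psi(N)=\Psi_N/\sqrt N$. The first lemma shows what is gained by slowing a martingale down.

**Lemma 7.1.** *There is an absolute constant $c_0>0$ such that, for every martingale $\mu$ with $\mu_0=\rho$ and all positive integers $r_1,\dots,r_N$,*
$$\Psi_{2(r_1+\dots+r_N)}\ge c_0\sum_{n=1}^N\sqrt{r_n}\;\mathbb E\|\mu_n-\mu_{n-1}\|.$$

*Proof.* By [9], there is $c_0>0$ such that for every $r$ some $[0,1]$-valued martingale $Z_0=\frac12,Z_1,\dots,Z_r$ has expected variation at least $c_0\sqrt r$. We may assume that $Z_r\in\{0,1\}$, since splitting the last value does not decrease the variation.

We replace the steps of $\mu$ one after another. Suppose $\mu_0,\dots,\mu_{n-1}$ have been produced. Draw two independent copies $\mu^0,\mu^1$ from the conditional law of $\mu_n$ given these values, and reveal them. Then pass through the measures
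$$(1-Z_s)\mu^0+Z_s\mu^1,\qquad s=0,\dots,r_n,$$
where $Z$ is an independent martingale as above with $r=r_n$.

This takes $r_n+1\le2r_n$ martingale steps, and the endpoint has the conditional law of $\mu_n$. These steps contribute at least $c_0\sqrt{r_n}\,\mathbb E\|\mu^1-\mu^0\|$ to the variation. By Jensen's inequality, $\mathbb E\|\mu^1-\mu^0\|\ge\mathbb E\|\mu_n-\mu_{n-1}\|$. ∎

Taking equal $r_n$ and using the monotonicity of $\Psi_N$, we obtain a constant $c_1>0$ such that
$$\psi(N)\ge c_1\psi(n)\qquad\text{for }N\ge n.\tag{7.1}$$
Since $\rho$ is not a point mass, $\Psi_1>0$, and so $\Psi_N\to\infty$.

*Proof of Theorem 3.5.*

**(1)⇒(2).** This is the classical argument of [1]. Let $\tau$ be the myopic reply to $\sigma$. Let $\mu_n$ and $x_n$ be the conditional laws of $k$ and $i_{n+1}$ given $h_n$. For every $j$,
$$\mathbb E\big(A^k_{i_{n+1},j}\mid h_n\big)=\mathbb E\big(A^{\mu_{n+1}}_{i_{n+1},j}\mid h_n\big)\le A^{\mu_n}_{x_n,j}+\|A\|_\infty\,\mathbb E\big(\|\mu_{n+1}-\mu_n\|\mid h_n\big).$$
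Moreover, $\inf_jA^{\mu_n}_{x_n,j}\le u(\mu_n)$ and $\mathbb Eu(\mu_n)\le\operatorname{Cav}u(\rho)$. Summing over the stages, we get
$$N\big(g_N(\rho,\sigma,\tau)-\operatorname{Cav}u(\rho)\big)\le\|A\|_\infty V_N(\mu)+1.\tag{7.2}$$
As $\Psi_N\to\infty$, condition (2) follows.

**(2)⇒(3).** Put $a_n=\mathbb E\|\mu_n-\mu_{n-1}\|$. Fix an integer $D\ge1$ and an integer $m$ beyond the threshold in (2), and let $N=2^Dm$. Apply Lemma 7.1 with $r_n=\lceil N/\max(n,m)\rceil$. Since $\sum_{n\le N}r_n\le2N(1+D\ln2)\le4DN$, we obtain
$$\Psi_{8DN}\ \ge\ c_0\sqrt N\sum_{n=1}^N\frac{a_n}{\sqrt{\max(n,m)}}\ \ge\ \frac{c_0\sqrt N}4\sum_{t=0}^D\frac{V_{2^tm}(\mu)}{\sqrt{2^tm}}.$$
The second inequality follows by summing a geometric series in the coefficient of each $a_n$.

By (2) and (7.1), each term of the last sum is at least $c\,c_1\psi(m)$. Hence $\psi(8D2^Dm)\ge c_2\sqrt D\,\psi(m)$, where $c_2>0$ does not depend on $D$ or $m$. Choose $D$ with $c_2\sqrt D\ge2$, and put $Q=8D2^D$. Then $\psi(Qm)\ge2\psi(m)$ for all large $m$. Iterating this inequality and using (7.1) gives (3) with $\varepsilon=\log_Q2$.

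**(3)⇒(1).** We use the game $\mathfrak F$ and a version of the halving construction of [11, 13]. Number the states so that $\rho_1\ge\rho_2\ge\cdots$, adding zeros if $K$ is finite. Put
$$L_k=\lfloor\log_2k\rfloor,\qquad\Theta(N)=\sum_k\rho_k\min(N,L_k).$$

Player 1 privately draws an integer $M\ge k$ so that $\mathbb P(M=m,\ k=l)=\rho_m-\rho_{m+1}$ for $l\le m$. Given $M$, the state is uniform on $S_0=\{1,\dots,M\}$. At stage $n$ he chooses the set $X_n$ of the first $\lfloor|S_{n-1}|/2\rfloor$ elements of $S_{n-1}$. He takes $e=1$ if $k\in X_n$, and $e=-1$ otherwise. Let $S_n$ be the one of the sets $X_n$ and $S_{n-1}\setminus X_n$ that contains $k$.

The stage payoff is $|\mathbf 1_{X_n}(k)-j_n(X_n)|\ge0$. Given $S_0,\dots,S_{n-1}$ and $j_n$, the state is uniform on $S_{n-1}$. If $|S_{n-1}|\ge2$, the event $k\in X_n$ has conditional probability in $[\frac13,\frac12]$, so the conditional expected payoff is at least $\frac13$. We have $|S_{n-1}|\ge2$ for all $n\le\lfloor\log_2M\rfloor$. Since $M\ge k$,
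$$N g_N(\rho,\sigma,\tau)\ge\tfrac13\Theta(N)\qquad\text{for all }N\text{ and }\tau.\tag{7.3}$$
As $u\equiv0$, it remains to show that $\Psi_N=O(\Theta(N))$. The constants below may depend on $\rho$.

If $k\ge2$ and $\rho_k\ge k^{-4}$, then $\ln(1/\rho_k)\le8L_k$. For all other $k$ we have $\rho_k\sqrt{\ln(1/\rho_k)}\le\sqrt{\rho_k}\le k^{-2}$. These other states contribute $O(\sqrt N)$ to (2.2), which can be absorbed because $\rho_2>0$. Therefore
$$\psi(N)\le C_1\sum_k\rho_k\sqrt{\min(N,L_k)}.$$
Put $\theta_t=2^{-t/2}\Theta(2^t)$. For an integer $L\ge1$, considering the largest $t$ with $2^t\le\min(2^T,L)$ shows that
$$\sqrt{\min(2^T,L)}\le\sqrt2\sum_{t=0}^T2^{-t/2}\min(2^t,L).$$
Hence
$$\psi(2^T)\le C_2\sum_{t=0}^T\theta_t.\tag{7.4}$$

By (7.2) and (7.3), $\Theta(N)\le3(\Psi_N+1)$. Together with (3), this gives $\theta_t\le C_3\,2^{-\varepsilon(T-t)}\psi(2^T)$ for $t\le T$. So for a large fixed $D$, the terms with $t\le T-D$ contribute at most $\frac12\psi(2^T)$ to the right-hand side of (7.4). Each remaining $\theta_t$ is at most $2^{D/2}\theta_T$, because $\Theta$ is nondecreasing.

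Thus $\Psi_N\le C_4\Theta(N)$ when $N$ is a power of two. The bound extends to all $N$, since $\Psi_N$ is nondecreasing and $\Theta(2N)\le2\Theta(N)$. ∎

## 8. Concluding remarks

The countability of $I$ cannot be dropped from Theorem 3.1. Let $K=I=J=[0,1]$ with the Lebesgue prior, and let the payoff be $1$ if $i=k\ne j$ and $0$ otherwise. For the law $\Lambda$ of $\delta_k$ we have $w_*(\Lambda)=1$. But Player 2 can rule out two consecutive wins by copying the previous action of Player 1. Here a single action discloses more than any finite-valued question does.

We have proved the converse of Theorem 3.2 only for compact games with $u\equiv0$. For other games, (3.1) determines the maxmin, but we have no equally simple criterion for the equality $\underline v=\operatorname{Cav}u$.

Finally, Theorem 3.4 shows that the limit of the $N$-stage values can differ from the maxmin. We do not know whether this limit also has a description in terms of one-stage games. Together with (3.1), such a description would give a criterion for the existence of the uniform value.

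## References

[1] Aumann R, Maschler M (1995) Repeated games with incomplete information. MIT Press, Cambridge

[2] Castellon Koltun G B, Lehrer E, Solan E (2025) The maxmin value of repeated games with incomplete information on one side and tail-measurable payoffs. arXiv:2512.01581

[3] De Meyer B (2010) Price dynamics on a stock market with asymmetric information. Games Econ Behav 69:42–71

[4] Dunford N, Schwartz J T (1958) Linear operators, Part I. Interscience, New York

[5] Fan K (1953) Minimax theorems. Proc Natl Acad Sci USA 39:42–47

[6] Gensbittel F (2015) Extensions of the Cav(u) theorem for repeated games with incomplete information on one side. Math Oper Res 40:80–104

[7] Kechris A S (1995) Classical descriptive set theory. Springer, New York

[8] Mertens J-F, Sorin S, Zamir S (2015) Repeated games. Cambridge University Press, Cambridge

[9] Mertens J-F, Zamir S (1977) The maximal variation of a bounded martingale. Israel J Math 27:252–276

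[10] Monderer D, Sorin S (1993) Asymptotic properties in dynamic programming. Int J Game Theory 22:1–11

[11] Neyman A (2013) The maximal variation of martingales of probabilities and repeated games with incomplete information. J Theor Probab 26:557–567

[12] Renault J (2012) The value of repeated games with an informed controller. Math Oper Res 37:154–179

[13] Sandomirskiy F (2014) Repeated games of incomplete information with large sets of states. Int J Game Theory 43:767–789. Statements are cited from the text of arXiv:1205.6791

[14] Sorin S, Zamir S (1985) A 2-person game with lack of information on 1½ sides. Math Oper Res 10:17–23

[15] Stegall C (1975) The Radon–Nikodym property in conjugate Banach spaces. Trans Amer Math Soc 206:213–223
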